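# The Memory and Message Cost of Lossless Distributed Kalman Filtering by Linear Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the resources that $m$ sensors need to keep stable estimates of an $n$-dimensional linear Gaussian system when their average must equal the steady-state Kalman estimate. We consider all linear estimators that interact through the graph Laplacian and whose coefficients do not depend on the realized graph. The graph either switches arbitrarily under known spectral bounds or is a complete graph with independent link failures. Each model has an explicit constant $\gamma>1$.

Suppose that the noise covariances are positive definite, the $n_u\ge1$ eigenvalues of the system matrix $A$ on or outside the unit circle are simple, and the measurement matrix is generic. Put $d=\min\{m-1,n\}$. We prove that every sensor needs at least $dn_u$ states, whatever the message size, and that time-invariant estimators need messages of size at least $d$. With time-varying gains, size $r$ suffices if and only if $\rho(A)<\gamma$ and $M(A)^d<\gamma^r$, where $\rho$ is the spectral radius and $M$ is the Mahler measure. In that case $dn_u+n$ states are enough. Without the exact average, $2n$ states and scalar messages suffice whenever $M(A)<\gamma$.

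## I. Introduction

In distributed estimation, sensors that each see part of a dynamical system cooperate so that all of them can track its whole state. Solutions include consensus-based Kalman filters [2], observers designed for a known graph [3], [4], and observers that react to the age of the information they receive [5]. A recent account of the trade-offs between observability, communication and connectivity is [6].

Yan, Yang, Mo and You [1], building on [7], obtained a stronger guarantee than stability. They decompose the Kalman filter into local filters and fuse these by synchronizing linear systems. The resulting estimator is *lossless*: the local estimates average exactly to the Kalman estimate at every instant. Its design uses only the extreme nonzero Laplacian eigenvalues $\mu_2$ and $\mu_m$. Each sensor keeps $n\min\{m,n\}+n$ states and sends $\min\{m,n\}$ numbers per step, and the estimator is stable if

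$$M(A)<\frac{\mu_m+\mu_2}{\mu_m-\mu_2}.\tag{1}$$

Yan, Mo and Ishii [8] added event triggering and lowered the message size to the rank of the Kalman gain. This rank is generically still $\min\{m,n\}$, and their order is still quadratic in $n$ when $m>n$.

To our knowledge, no lower bound on either resource is available. The necessity theorem of [9] concerns a given single-input agent with a static gain. It does not exclude another decomposition, time-varying gains, or different dynamics at different sensors. We allow all of these, within the linear Laplacian-coupled class and the two network models of Section II. The results are expressed through one linear system, which we call the *disagreement system*. Let $S$ be its state matrix, $N$ its order, and $d$ the largest geometric multiplicity of an eigenvalue of $S$.

1) Every sensor of a stable lossless estimator needs at least $N+n_i$ states, where $n_i\le n$ is the order of its own share of the Kalman filter. A time-invariant estimator also needs messages of size at least $d$. (Theorem 1)

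2) A stable lossless estimator with message size $r$ exists if and only if $\rho(S)<\gamma$ and $|\det S|<\gamma^r$. It can be chosen periodic and of order at most $N+n$. (Theorems 2 and 3)

3) For simple unstable eigenvalues and generic sensors, $S$ consists of $\min\{m-1,n\}$ copies of the unstable part of $A$. If moreover $m>n$ and $A$ has no stable mode, then on switching graphs the quadratic order in [1] is unavoidable, and (1) is the best condition for size-$n$ messages. Periodic gains can nevertheless shorten the messages of [1] and [8]. (Proposition 1, Corollary 1 and Section VII)

4) The extra copies are caused by the exact average. We also find the exact threshold on a fixed unknown graph, provided all sensors process received signals in the same way. (Proposition 2 and Theorem 4)

Several tools come from earlier work. Theorem 1 is in the spirit of the internal model principle [10], which is used to design dynamic average consensus algorithms [11]. Determinant and majorization conditions are known for stabilization and coding over noisy channels [12]–[14], as is time-division scheduling [15]. We also use the wrap-around schedule of [16] and Chebyshev step sizes as in [17]. Our new steps are to show that losslessness forces a common decoder on all sensors, and to identify the system that this decoder must reproduce.

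*Notations:* Let $\Pi=I_m-\frac1m\mathbf 1\mathbf 1^\top$. A stacked vector $\operatorname{col}(z_1,\dots,z_m)$ is *zero-sum* if $\sum_iz_i=0$. A random signal is *stable* if its second moment is bounded uniformly in time. Eigenvalues on the unit circle count as unstable.

Section II states the problem and Section III introduces the disagreement system. Section IV gives the lower bounds and Section V the matching estimators. Extensions and examples follow in Sections VI and VII. The longer proofs are in the appendices.

## II. Problem Formulation

A system with state $x(k)\in\mathbb R^n$ is observed by $m\ge2$ scalar sensors:

$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k).\tag{2}$$

Let $y$, $C$ and $v$ be the stacked quantities. The noises $w$ and $v$ are i.i.d. zero-mean Gaussian with covariances $Q>0$ and $R>0$. The initial state is zero-mean Gaussian, and these three sources are independent. The pair $(A,C)$ is observable.

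Choose coordinates with $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ carries the $n_u\ge1$ unstable eigenvalues. A superscript $u$ marks the corresponding parts of $x$, $w$ and $C$. The Mahler measure is $M(A)=|\det A_u|$.

### A. Preliminaries: the steady-state Kalman filter

The Kalman gain is $K=[K_1,\dots,K_m]=PC^\top R^{-1}$, where $P>0$ is the steady-state covariance of the filtered error. The matrix $A_K=A-KCA$ is Schur. The Kalman estimate is $\hat x=\sum_i\xi_i$, where

$$\xi_i(k+1)=A_K\xi_i(k)+K_iy_i(k+1),\qquad\xi_i(0)=0,\tag{3}$$

and $\hat x-x$ is stable. Let $n_i$ be the dimension of the reachable subspace of $(A_K,K_i)$.

### B. Network models

At time $k$ the graph has symmetric weights $a_{ij}(k)\ge0$ and Laplacian $\mathcal L(k)$. The graphs are independent of $x(0)$, $w$ and $v$. We consider two models.

**(N1) Switching graphs.** Fix $0<g_-<g_+$, and let $\mathbb L$ be the set of Laplacians with $g_-\le\mu_2$ and $\mu_m\le g_+$. Every sequence in $\mathbb L$ is admissible. Put

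$$\gamma=\frac{g_++g_-}{g_+-g_-}.$$

**(N2) Link failures.** Each weight of the complete graph equals $1$ with probability $p\in(0,1)$ and $0$ otherwise, independently over links and time. Put

$$\gamma=\Big(1+\frac{mp}{2(1-p)}\Big)^{1/2}.$$

**Lemma 1.** *In both models the following hold for all zero-sum $z\in\mathbb R^m$.*

1) *There is a constant $\alpha>0$ with $\mathbb E\|(I-\alpha\mathcal L(k))z\|^2\le\gamma^{-2}\|z\|^2$.*

2) *There is a law on admissible graphs, equal to the given law in (N2), such that $\mathbb E\|z-\mathcal Lb\|^2\ge\gamma^{-2}\|z\|^2$ for all $b\in\mathbb R^m$.*

*Proof.* If $\mathbb E\mathcal L=\nu_1\Pi$ and $\mathbb E\mathcal L^2=\nu_2\Pi$, then

$$\mathbb E\|z-\mathcal Lb\|^2=\Big(1-\frac{\nu_1^2}{\nu_2}\Big)\|z\|^2+\nu_2\Big\|\Pi b-\frac{\nu_1}{\nu_2}z\Big\|^2 .$$

In (N2), the single-link Laplacians satisfy $\mathcal L_e^2=2\mathcal L_e$ and sum to $m\Pi$. Hence $\nu_1=mp$ and $\nu_2=m^2p^2+2mp(1-p)$, and both claims follow with $\alpha=\nu_1/\nu_2$.

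In (N1), the first claim holds with $\alpha=2/(g_-+g_+)$. For the second, let $\mathcal L=g_\pm\Pi$ with probability $g_\mp/(g_-+g_+)$. Then $\nu_1=2g_-g_+/(g_-+g_+)$ and $\nu_2=g_-g_+$. ∎

### C. Linear estimators

Sensor $i$ broadcasts a message $\Delta_i(k)\in\mathbb R^r$ and receives

$$u_i(k)=\sum_ja_{ij}(k)\big(\Delta_j(k)-\Delta_i(k)\big).\tag{4}$$

Note that $u(k)$ is zero-sum. An *estimator* is any causal linear rule

$$\begin{aligned}\Delta_i(k)&=\sum_{t=1}^kG_i(k,t)y_i(t)+\sum_{t=0}^{k-1}H_i(k,t)u_i(t),\\ \breve x_i(k)&=\sum_{t=1}^kD_i(k,t)y_i(t)+\sum_{t=0}^{k-1}E_i(k,t)u_i(t).\end{aligned}\tag{5}$$

The kernels may depend on $A,C,Q,R$ and on the parameters of the network model, but not on the realized graphs.

The *order* of sensor $i$ is the least dimension of a realization of (5) of the form

$$\begin{aligned}s_i(k+1)&=\mathcal A_i(k)s_i(k)+\mathcal B_i(k)u_i(k)+\mathcal K_i(k)y_i(k+1),\qquad s_i(0)=0,\\ \Delta_i(k)&=\Gamma_i(k)s_i(k),\qquad\breve x_i(k)=\mathcal C_i(k)s_i(k).\end{aligned}\tag{6}$$

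The order is infinite if no such realization exists. The estimator is *time-invariant* if every sensor has a realization (6) with constant matrices. Both algorithms of [1], and the general framework of [1, Sec. V], are of this kind.

An estimator is *lossless* if $\frac1m\sum_i\breve x_i(k)=\hat x(k)$ almost surely, for all $k$ and all admissible graph sequences. It is *stable* if every $\breve x_i-x$ is stable. Under (N1) the bound must be uniform over admissible sequences. Under (N2) the expectation includes the graphs.

## III. The Disagreement System of the Kalman Filter

Without communication, a lossless estimator must output $m\xi_i$ at sensor $i$. We first isolate the unbounded part of the deviation $m\xi_i-\hat x$.

Since $A_u$ and $A_K$ have no common eigenvalue, there are unique matrices $X_i$ with

$$X_iA_u=A_KX_i+K_iC_i^uA_u.\tag{7}$$

Put $Y_i=mX_i-\sum_jX_j$. The *disagreement system* is a minimal realization $(F,S,T)$, with $T=[T_1,\dots,T_m]$, of the sequence

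$$FS^kT=[Y_1A_u^k,\dots,Y_mA_u^k],\qquad k\ge0.\tag{8}$$

Let $N$ be its order and $d$ the largest geometric multiplicity of an eigenvalue of $S$. Define $\zeta_i=T_ix^u$ and $Q_\zeta=\sum_iT_i\operatorname{cov}(w^u)T_i^\top$.

**Lemma 2.** *The matrix $T$ has full row rank, so $Q_\zeta>0$. We have $ST_i=T_iA_u$, and the minimal polynomial of $S$ divides that of $A_u$. Moreover, $\zeta$ is zero-sum and*

$$\zeta_i(k+1)=S\zeta_i(k)+T_iw^u(k),\qquad m\xi_i-\hat x=F\zeta_i+\epsilon_i,\tag{9}$$

*where $\epsilon_i$ is stable.*

*Proof.* By (8), every $FS^k$ annihilates $ST_i-T_iA_u$ and $\sum_iT_i$. Both vanish by observability. The range of $T$ is therefore $S$-invariant, and it equals $\mathbb R^N$ by controllability. Hence any polynomial that annihilates $A_u$ annihilates $S$.

By (3) and (7), the signal $\xi_i-X_ix^u$ obeys a recursion with the Schur matrix $A_K$. Its input is a linear function of the noises and the stable part of $x$, so it is stable. Since $FT_i=Y_i$, (9) follows. ∎

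If $N=0$, no communication is needed. We assume $N\ge1$ from now on.

**Proposition 1.** *Suppose the eigenvalues of $A_u$ are simple. Then $S$ is diagonalizable over $\mathbb C$. An eigenvalue $\lambda$ of $A_u$ with eigenvector $v_\lambda$ has multiplicity*

$$d_\lambda=\operatorname{rank}\big(C^\top R^{-1}\operatorname{diag}(C^uv_\lambda)\,\Pi\big)\le\min\{m-1,\operatorname{rank}K\}\tag{10}$$

*in $S$. For all $C$ outside a proper algebraic set, every $d_\lambda$ equals $\min\{m-1,n\}$.*

*Proof.* See Appendix A. ∎

We call such a $C$ *generic*.

Fix a window length $\ell\ge N+n$. For a signal $f$, write $f[k]=\operatorname{col}(f(k),\dots,f(k+\ell-1))$. The matrix $\mathcal O=\operatorname{col}(F,FS,\dots,FS^{\ell-1})$ has a left inverse, denoted by $J$.

## IV. Lower Bounds for Lossless Estimators

### A. Structure imposed by losslessness

The sensors in (5) may run unrelated algorithms. Losslessness nevertheless forces them to turn received signals into estimates in the same way.

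**Lemma 3.** *Let the estimator be lossless under (N1) or (N2). Fix any sensor $j$ and put $E=E_j$. Then, for all $i$ and $k$,*

$$\breve x_i(k)=m\xi_i(k)+\sum_{t<k}E(k,t)u_i(t).\tag{11}$$

*Proof.* See Appendix B. ∎

Set $E(k,t)=0$ for $t\ge k$, and let $\mathcal E(k,t)=\operatorname{col}(E(k,t),\dots,E(k+\ell-1,t))$. The next lemma says that, for large $k$, the signals received before time $k$ must nearly reproduce every trajectory of the disagreement system.

**Lemma 4.** *If the estimator in Lemma 3 is also stable, there is a sequence $\varepsilon_k\to0$ such that*

$$\|\mathcal O^\top c\|\le\varepsilon_k\|c\|\quad\text{whenever }c^\top\mathcal E(k,t)=0\text{ for all }t<k.$$

*Proof.* See Appendix C. ∎

### B. Order and message size

**Theorem 1.** *Consider a stable lossless estimator under (N1) or (N2).*

1) *Every sensor $j$ has order at least $N+n_j$, whatever the message size.*

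2) *If the estimator is time-invariant, then $r\ge d$.*

*Proof.* 1) Take $E=E_j$, and let sensor $j$ have a realization (6) of dimension $q$. Let $\mathcal R_k$ be the space of windows $\breve x_j[k]$ produced from an arbitrary state $s_j(k)$ with all later inputs zero. Then $\dim\mathcal R_k\le q$, and $\mathcal R_k$ contains the columns of $\mathcal E(k,t)$ for $t<k$.

When $u_j=0$, the realization outputs $m\xi_j$. Hence, for $k\ge n$, the space $\mathcal R_k$ also contains the $n_j$-dimensional space

$$\mathcal Z=\{\operatorname{col}(\xi,A_K\xi,\dots,A_K^{\ell-1}\xi):\xi\text{ is reachable for }(A_K,K_j)\}.$$

We claim that $\mathcal Z\cap\operatorname{range}\mathcal O=\{0\}$. If $FS^l\zeta=A_K^l\xi$ for $l<\ell$, the Cayley–Hamilton theorem extends this to all $l$, because $\ell\ge N+n$. Observability then gives $S^l\zeta\to0$. As $S$ has no stable eigenvalue, $\zeta=0$.

Suppose $q<N+n_j$. For each $k\ge n$ there is then a unit vector $c_k\in\mathcal Z+\operatorname{range}\mathcal O$ orthogonal to $\mathcal R_k$. By Lemma 4, a limit point of $(c_k)$ is orthogonal to both $\mathcal Z$ and $\operatorname{range}\mathcal O$. It is also a unit vector in their sum, which is impossible.

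2) Write $E(k,t)=\mathcal C\mathcal A^{k-t-1}\mathcal B$ with a minimal triple of order $q$, and choose $\ell\ge N+\max\{n,q\}$. For $t<k$, the columns of $\mathcal E(k,t)$ lie in the range of $\mathcal O_E=\operatorname{col}(\mathcal C,\dots,\mathcal C\mathcal A^{\ell-1})$. This range does not depend on $k$. By Lemma 4, every vector orthogonal to it is annihilated by $\mathcal O^\top$. Thus $\mathcal O=\mathcal O_EZ$ for some $Z$, which is injective because $\mathcal O$ is.

We obtain $FS^l=\mathcal C\mathcal A^lZ$ for $l<\ell$, and hence for all $l$. Observability of $(\mathcal A,\mathcal C)$ gives $\mathcal AZ=ZS$, so $\mathcal A$ has an eigenvalue of geometric multiplicity at least $d$. Since $(\mathcal A,\mathcal B)$ is controllable with $r$ inputs, the Popov–Belevitch–Hautus test yields $r\ge d$. ∎

Time-varying estimators can use fewer than $d$ numbers per message, but only within the following limit.

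**Theorem 2.** *If a stable lossless estimator with message size $r$ exists under (N1) or (N2), even one of infinite order, then*

$$\rho(S)<\gamma\qquad\text{and}\qquad|\det S|<\gamma^r.\tag{12}$$

*Proof.* See Appendix C. ∎

## V. A Matching Local Implementation

### A. Description of the estimator

Each sensor first processes its own measurements with a filter of the type used in [1], [7].

**Lemma 5.** *Each sensor $i$ has a time-invariant filter of order $n$, driven by $y_i$ alone, that outputs $\xi_i(k)$ and a signal $\theta_i(k)\in\mathbb R^N$ such that $\theta_i-\frac1m\sum_j\theta_j-\zeta_i$ is stable.*

*Proof.* See Appendix D. ∎

The sensor also keeps a state $\eta_i\in\mathbb R^N$ with $\eta_i(0)=0$. The gains $B(k)$ and $\Gamma(k)$ are chosen in the proof of Theorem 3.

**Algorithm 1** (sensor $i$ at time $k$)

1. Broadcast $\Delta_i(k)=\Gamma(k)\big(\theta_i(k)+\eta_i(k)\big)$.
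2. Receive $u_i(k)$ and set $\eta_i(k+1)=S\eta_i(k)+B(k)u_i(k)$.
3. Feed $y_i(k+1)$ to the local filter and output $\breve x_i(k+1)=m\xi_i(k+1)+F\eta_i(k+1)$.

### B. Performance analysis

**Theorem 3.** *Algorithm 1 is lossless and has order at most $N+n$. Under (N1) or (N2), it can be made stable*

1) *with periodic gains and message size $r$, if (12) holds;*

2) *with constant gains and message size $d$, if $M(A)<\gamma$.*

*Proof.* Since $u$ is zero-sum, so is $\eta$, which gives losslessness. Put $\delta_i=\zeta_i+\eta_i$, so that $\breve x_i-\hat x=F\delta_i+\epsilon_i$. By (9) and Lemma 5,

$$\delta(k+1)=\big(I\otimes S-\mathcal L(k)\otimes B(k)\Gamma(k)\big)\delta(k)+e(k).\tag{13}$$

Here $e(k)$ is zero-sum, stable uniformly in the graphs, and independent of the graphs after time $k$. By the triangle inequality in $L^2$, it suffices to make the unforced system (13) uniformly exponentially stable in mean square on zero-sum vectors.

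1) Choose real coordinates in which $S$ is block diagonal, with each block $S_l$ having size $N_l$ and eigenvalues of a single modulus $\rho_l$. By (12), there are rational numbers $\beta_l$ with

$$\frac{\log\rho_l}{\log\gamma}<\beta_l\le1,\qquad\sum_lN_l\beta_l\le r.$$

By Gelfand's formula, there is a period $\kappa$ such that every $\kappa\beta_l$ is an integer and

$$\|S_l^\kappa\|\,\gamma^{-\kappa\beta_l}<1\quad\text{for all }l.\tag{14}$$

Form a list in which each coordinate of block $l$ appears $\kappa\beta_l$ times consecutively. Assign the $h$th entry to slot $h\bmod\kappa$. Each slot receives at most $r$ entries, and no coordinate appears twice in one slot.

Let $\Sigma_\tau\in\mathbb R^{r\times N}$ select the coordinates in slot $\tau$, with zero rows as padding. For $\tau=k\bmod\kappa$, set

$$\Gamma(k)=\Sigma_\tau S^{-\tau},\qquad B(k)=\alpha S^{\tau+1}\Sigma_\tau^\top.$$

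Within a period, use the variables $S^{-\tau}\delta_i$. Each unforced step applies $I-\alpha\mathcal L(k)$ to the selected coordinates and leaves the others unchanged. By Lemma 1, a full period multiplies the $L^2$ norm of block $l$ of $\delta$ by at most the left side of (14). This proves 1).

2) Use the rational canonical form $S=\operatorname{diag}(S_1,\dots,S_d)$. Each $S_l$ is controllable from one vector $b_l$, and Lemma 2 gives $|\det S_l|\le M(A)<\gamma$. We now apply the design of [9].

For a controllable single-input pair with only unstable eigenvalues and $|\det S_l|<\gamma$, it is known [9], [18] that some $\mathcal P>0$ satisfies

$$S_l^\top\mathcal PS_l-(1-\gamma^{-2})\Theta<\mathcal P,\qquad\Theta=\frac{S_l^\top\mathcal Pb_lb_l^\top\mathcal PS_l}{b_l^\top\mathcal Pb_l}.$$

Take $B$ and $\Gamma$ block diagonal, with blocks $\alpha b_l$ and $b_l^\top\mathcal PS_l/(b_l^\top\mathcal Pb_l)$. The transition matrix $\Psi$ of block $l$ in (13) satisfies

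$$\Psi^\top(I\otimes\mathcal P)\Psi=I\otimes S_l^\top\mathcal PS_l-\big(I-(I-\alpha\mathcal L(k))^2\big)\otimes\Theta.\tag{15}$$

By Lemma 1, the expected value of the quadratic form $I\otimes\mathcal P$ decreases by a fixed factor at each step on zero-sum vectors. ∎

Combining Proposition 1 with Theorems 1–3 gives the results in terms of the plant.

**Corollary 1.** *Let the eigenvalues of $A_u$ be simple and $C$ generic, so that $d=\min\{m-1,n\}$. Under (N1) or (N2), stable lossless estimators satisfy the following.*

1) *Message size $r$ is achievable if and only if $\rho(A)<\gamma$ and $M(A)^d<\gamma^r$. If $\rho(A)<\gamma$, the least message size is*
$$r_{\min}=\Big\lfloor\frac{d\log M(A)}{\log\gamma}\Big\rfloor+1.$$

2) *Sensor $i$ needs order at least $dn_u+n_i$. Order $dn_u+n$ suffices for every achievable $r$.*

3) *Time-invariant estimators need $r\ge d$. One with $r=d$ exists if and only if $M(A)<\gamma$.*

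**Remark 1.** Take $m>n=n_u$ in Corollary 1. Algorithm 2 of [1] has order $n^2+n$ and message size $n$. When designed with $g_-,g_+$ in place of $\mu_2,\mu_m$, it is stable under (N1) if $M(A)<\gamma$, by the computation (15). Under (N1), its message size is therefore optimal among time-invariant estimators, and its stability condition is optimal for that message size. Its order is within $n$ of the optimum, and is exactly optimal when $n_i=n$.

The case in which every $n_i=n$ includes a nonempty open set of matrices $C$. To see this, take $C=R\mathbf 1c^\top$ with $(A,c^\top)$ observable. All columns of $K$ are then equal. Since $A_K$ is Schur and $A$ has no stable mode, $(A,K)$ is controllable, and hence so is each $(A_K,K_i)$. This persists under small changes of $C$.

**Remark 2.** For $m\le n$, under the hypotheses of Corollary 1, constant gains lower the message size of [1], [8] from $m$ to $m-1$ under the same stability condition. No time-invariant estimator goes lower.

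## VI. Extensions

### A. Nonlinear messages

Appendix C uses only stability, the representation (11), and the fact that $\Delta_i(t)$ is a square-integrable function of the measurements up to time $t$ and the graphs before time $t$. Hence (12) remains necessary for quantized or event-triggered messages, provided the estimates have the form (11). The bound $r\ge d$ also remains valid if $E$ has a finite time-invariant realization. The estimates in [8] have this form.

### B. Estimation without the exact average

**Proposition 2.** *Let the eigenvalues of $A_u$ be simple and $M(A)<\gamma$. Under (N1) or (N2), there is a stable time-invariant estimator, not necessarily lossless, with scalar messages and order at most $n+n_u$.*

*Proof.* Assign each real eigenvalue or conjugate pair of $A_u$ to one sensor with $C_i^uv_\lambda\ne0$. Let $Z_i$ be the spectral projector onto the modes assigned to sensor $i$, so that $\sum_iZ_i=I$. The map $x\mapsto Z_ix^u$ vanishes on the unobservable subspace of $(A,C_i)$. A Luenberger observer of order at most $n$ therefore produces $\theta_i$ with $\theta_i-mZ_ix^u$ stable.

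Run steps 1 and 2 of Algorithm 1 with this $\theta_i$ and with $S=A_u$, which has a single cyclic block. The proof of Theorem 3, part 2, applies with $\zeta_i=(mZ_i-I)x^u$. Thus $\theta_i+\eta_i-x^u$ is stable, and we may output $\operatorname{col}(\theta_i+\eta_i,0)$. ∎

### C. A fixed unknown graph

Now let $\mathcal L(k)\equiv\mathcal L$ be an arbitrary element of $\mathbb L$, and require the error bound to be uniform over $\mathbb L$. Put

$$\gamma_*=\frac{\sqrt{g_+}+\sqrt{g_-}}{\sqrt{g_+}-\sqrt{g_-}}.$$

**Theorem 4.** *Consider estimators whose kernels $H_i$ and $E_i$ do not depend on $i$. On a fixed unknown graph, a stable lossless one with message size $r$ exists if and only if $\rho(S)<\gamma_*$ and $|\det S|<\gamma_*^r$.*

*Proof.* See Appendix E. ∎

For simple unstable eigenvalues, generic $C$ and $m>n=r$, this condition reads $M(A)<\gamma_*$. It is the sufficient condition that [1, Sec. V] obtains from the filtered protocol of [19], which is therefore optimal in this class.

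## VII. Numerical Examples

### A. The four-sensor example of [1]

Here $A=\operatorname{diag}(0.9,1.1)$, $R=4I$, and $C$ has rows $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$. By (10), the multiplicity of $1.1$ in $S$ is the affine dimension of the points $(0,0)$, $(0,1)$, $(1,1)$, $(-1,1)$. Thus $S=1.1I_2$.

Use (N1) with the spectral bounds $g_-=2$ and $g_+=4$ of the four-node ring, so that $\gamma=3$. Time-invariant lossless estimators need two numbers per message, as in [1]. Since $1.1^2<3$, Algorithm 1 is stable with scalar messages and period two. It uses four states per sensor, compared with six in [1].

### B. A larger system

Let $n=20$, $m=100$ and $\gamma=3$, with generic $C$ and distinct eigenvalues of modulus $1.02$. Then $M(A)\approx1.49$, and the costs are as follows.

| Estimator | Message size | Order per sensor |
|---|---|---|
| Algorithm 2 of [1] | 20 | 420 |
| Best time-invariant lossless | 20 | between 400 and 420 |
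| Best lossless | 8 | between 400 and 420 |
| Proposition 2 (exact average not required) | 1 | at most 40 |

If the modulus is $1.1$ instead, then $M(A)\approx6.73$ and the condition of [1], [8] fails. Stable lossless estimation is still possible, and the least message size is $35$, which exceeds the dimension of the state.

## VIII. Conclusion

For linear Laplacian-coupled estimators under (N1) or (N2), the cost of averaging exactly to the Kalman estimate is governed by the disagreement system. Its order determines the memory of each sensor up to $n-n_i$ states. Its eigenvalue multiplicities bound the size of time-invariant messages, and its spectral radius and determinant give the exact stability threshold for every message size.

The bounds do not cover estimators that know the graph or treat individual neighbors separately. For a fixed unknown graph we proved only the threshold, and only for common kernels $H$ and $E$. We have not optimized the error covariance or determined the time-invariant threshold for $r>d$.

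## Appendix A: Proof of Proposition 1

By Lemma 2, the vectors $T_iv_\lambda$ span $\mathbb C^N$ and satisfy $ST_iv_\lambda=\lambda T_iv_\lambda$. So $S$ is diagonalizable, and its $\lambda$-eigenspace is spanned by $T_1v_\lambda,\dots,T_mv_\lambda$. By observability, $F$ is injective on this eigenspace. From (7),

$$F[T_1v_\lambda,\dots,T_mv_\lambda]=m\lambda(\lambda I-A_K)^{-1}K\operatorname{diag}(C^uv_\lambda)\Pi.$$

Since $K=PC^\top R^{-1}$ with $P>0$, this gives (10).

The minors of the matrix in (10) are polynomials in $C$. It therefore suffices to find, for each $\lambda$, one complex $C$ for which the rank is $\min\{m-1,n\}$. We may prescribe $c=C^uv_\lambda\ne0$, and take the range of $C$ to be any subspace of dimension $\min\{m,n\}$ containing $c$.

Let $c=(1,\epsilon,\dots,\epsilon)^\top$ with $\epsilon>0$. The kernel of $\Pi\operatorname{diag}(c)R^{-1}$ is spanned by $c'=R(\epsilon,1,\dots,1)^\top$. If $m\le n$, the rank in (10) is thus $m-1$.

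If $m>n$, choose $\epsilon$ so small that $c$ and $c'$ are not parallel. This is possible because, as $\epsilon\to0$, the vector $R^{-1}c'$ tends to $(0,1,\dots,1)^\top$, while the first entry of $R^{-1}c$ tends to $(R^{-1})_{11}>0$. Choose the range of $C$ to avoid $c'$. The rank is then $n$. ∎

## Appendix B: Proof of Lemma 3

Fix $k$. Since $R>0$, the vector $y=(y(1),\dots,y(k))$ has a positive density, so losslessness is an identity in $y$.

Every signal in (5) is affine in the weights of any one instant when the other weights are fixed. In both models, the admissible weight vectors affinely span $\mathbb R^{m(m-1)/2}$. Indeed, they contain an open set in (N1) and all binary vectors in (N2). Extending one instant at a time, we find that losslessness holds for all real symmetric weights. Zero weights then give

$$\sum_tD_i(k,t)y_i(t)=m\xi_i(k).$$

Consequently, for all real weights,

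$$\sum_i\sum_{t<k}E_i(k,t)u_i(t)=0.\tag{16}$$

If $m=2$, then $u_2=-u_1$, and (11) follows from (16).

Let $m\ge3$. Define $U(t)\subseteq\mathbb R^r$ recursively as the span of the vectors

$$G_i(t,s)\quad(1\le s\le t),\qquad H_i(t,s)\omega\quad(s<t,\ \omega\in U(s)),\tag{17}$$

over all $i$. In every run, $\Delta_i(t)$ and $u_i(t)$ lie in $U(t)$.

Call $h=(y,u(0),\dots,u(t-1))$ a history of length $t$. Formula (5) defines messages $\Delta(t;h)$ that are linear in $h$. Let $\mathcal H_t$ be the span of the histories generated by runs with real weights. We claim that $\mathcal H_t$ contains every history in which each $u(s)$ is zero-sum with entries in $U(s)$.

This is clear for $t=0$. Assume it for $t$. By linearity,

$$\big(h,\,-(\mathcal L\otimes I)\Delta(t;h)\big)\in\mathcal H_{t+1}$$

for all $h\in\mathcal H_t$ and all Laplacians with real weights. Taking $\mathcal L=0$ and subtracting, we see that both $(h,0)$ and $(0,(\mathcal L\otimes I)\Delta(t;h))$ belong to $\mathcal H_{t+1}$.

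Let $b$ be a generator in (17) with index $i$, and let $l\ne i$. There is $h\in\mathcal H_t$ with $\Delta_i(t;h)=b$ and $\Delta_l(t;h)=0$:

- If $b=G_i(t,s)$, take $y_i(s)=1$ and all other entries zero.
- If $b=H_i(t,s)\omega$, pick a third sensor $l'\notin\{i,l\}$. Take $u_i(s)=\omega$, $u_{l'}(s)=-\omega$ and all other entries zero.

Using the graph with the single link $\{i,l\}$ gives $(0,(e_i-e_l)\otimes b)\in\mathcal H_{t+1}$, where $e_i$ is the $i$th unit vector. As $l$ and $b$ vary, the vectors $(e_i-e_l)\otimes b$ span all zero-sum vectors with entries in $U(t)$. This proves the claim.

The identity (16) is linear in the history, so it holds on $\mathcal H_k$. Apply it to the history whose only nonzero part is $u(t)=(e_i-e_j)\otimes\omega$, with $\omega\in U(t)$. We find that $E_i(k,t)$ and $E_j(k,t)$ agree on $U(t)$, which proves (11). ∎

## Appendix C: Proofs of Lemma 4 and Theorem 2

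Let the graphs be i.i.d. with the law in Lemma 1, part 2. Under (N1) the estimator remains stable, since its error bound is uniform over graph sequences.

Fix $k$ and write $\mathcal E_t=\mathcal E(k,t)$. For $0\le t\le k+\ell$, put $t'=\min\{t,k\}$ and

$$f_i(t)=\mathcal OS^{k-t'}\zeta_i(t')+\sum_{s<t}\mathcal E_su_i(s).\tag{18}$$

One may think of $f_i(t)$ as a forecast of $(\breve x_i-\hat x)[k]$ if communication stops at time $t$. The vector $f(t)$ is zero-sum. Put $f_i'(t)=f_i(t)+\mathcal E_tu_i(t)$ and

$$W_t=\sum_i\mathbb E\,f_i(t)f_i(t)^\top,\qquad W_t'=\sum_i\mathbb E\,f_i'(t)f_i'(t)^\top.$$

For a fixed vector $c$, let $z_i=c^\top f_i(t)$ and $b_i=c^\top\mathcal E_t\Delta_i(t)$. The pair $(z,b)$ is independent of $\mathcal L(t)$, and $c^\top f_i'(t)=(z-\mathcal L(t)b)_i$. Conditioning on $(z,b)$ and using Lemma 1 gives

$$W_t'\ge\gamma^{-2}W_t,\qquad c^\top W_t'c=c^\top W_tc\ \text{ if }c^\top\mathcal E_t=0.\tag{19}$$

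Since $w(t)$ has zero mean and is independent of $f'(t)$,

$$W_{t+1}=\begin{cases}W_t'+\mathcal OS^{k-t-1}Q_\zeta(\mathcal OS^{k-t-1})^\top,&t<k,\\ W_t',&t\ge k.\end{cases}\tag{20}$$

By (9) and (11), $f_i(k+\ell)=(\breve x_i-\hat x-\epsilon_i)[k]$. Stability, (19) and (20) now give a constant $c_0$, independent of $k$, with

$$W_k\le\gamma^{2\ell}W_{k+\ell}\le c_0I.\tag{21}$$

*Proof of Lemma 4.* If $c^\top\mathcal E_t=0$ for all $t<k$, then $c^\top f_i(k)=c^\top\mathcal O\zeta_i(k)$. Hence (9) and (21) imply

$$c^\top\mathcal O\,\Xi_k\,\mathcal O^\top c\le c_0\|c\|^2,\qquad\Xi_k=\sum_{t<k}S^tQ_\zeta(S^t)^\top.$$

It remains to show that $\lambda_{\min}(\Xi_k)\to\infty$. Otherwise, since $\Xi_k$ increases, compactness gives a unit vector $b$ with $\sum_t\|(S^t)^\top b\|^2<\infty$. This is impossible because $S$ has no stable eigenvalue. ∎

*Proof of Theorem 2.* For $t\le k$, let $V_t=S^{t-k}JW_t(S^{t-k}J)^\top$, and define $V_t'$ from $W_t'$ in the same way. By (21), $V_k$ is bounded independently of $k$. For $t<k$, (19) and (20) give

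$$V_{t+1}=SV_t'S^\top+Q_\zeta,\qquad V_t'\ge\gamma^{-2}V_t.$$

If $c^*S=\lambda c^*$ with $c\ne0$, then

$$c^*V_{t+1}c\ge(|\lambda|/\gamma)^2\,c^*V_tc+c^*Q_\zeta c.$$

Thus $|\lambda|\ge\gamma$ would force $c^*V_kc\ge k\,c^*Q_\zeta c$, contradicting boundedness. So $\rho(S)<\gamma$.

Next, $\mathcal E_t$ has $r$ columns, so the forms $V_t'$ and $V_t$ agree on a subspace of codimension at most $r$. If $V_t>0$, all eigenvalues of $V_t^{-1/2}V_t'V_t^{-1/2}$ are at least $\gamma^{-2}$. By the Courant–Fischer theorem, at most $r$ of them are below $1$. Hence $\det V_t'\ge\gamma^{-2r}\det V_t$, which also holds trivially for singular $V_t$. Minkowski's determinant inequality yields

$$(\det V_{t+1})^{1/N}\ge\big(|\det S|\gamma^{-r}\big)^{2/N}(\det V_t)^{1/N}+(\det Q_\zeta)^{1/N}.$$

If $|\det S|\ge\gamma^r$, then $(\det V_k)^{1/N}\ge k(\det Q_\zeta)^{1/N}$, again a contradiction. ∎

## Appendix D: Proof of Lemma 5

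Write $\det(zI-A_K)=z^n+\varphi_1z^{n-1}+\dots+\varphi_n$. Let $\chi_i(k)=0$ for $k\le0$, and for $k\ge1$ let

$$\chi_i(k)=y_i(k)-\sum_{l=1}^n\varphi_l\chi_i(k-l).$$

The filter state is $\sigma_i(k)=\operatorname{col}(\chi_i(k),\dots,\chi_i(k-n+1))$. In transfer function form, (3) reads $\xi_i=z^{1-n}\operatorname{adj}(zI-A_K)K_i\chi_i$. The adjugate has degree $n-1$, so $\xi_i(k)$ is a fixed linear function of $\sigma_i(k)$.

This filter has a Schur state matrix. As in Lemma 2, $\chi_i$ therefore differs from a linear function of $x^u$ by a stable signal. Apply the Cayley–Hamilton theorem to $A_u$, whose size is at most $n$. For each fixed $l$, it shows that $\chi_i(k+l)$ differs from a fixed linear function of $\sigma_i(k)$ by a stable signal. Hence $\xi_i[k]-\Omega_i\sigma_i(k)$ is stable for some matrix $\Omega_i$.

Put $\theta_i=mJ\Omega_i\sigma_i$. Up to stable signals, $\theta_i(k)-\frac1m\sum_j\theta_j(k)$ equals $J(m\xi_i-\hat x)[k]$. By (9), the latter equals $J\mathcal O\zeta_i(k)=\zeta_i(k)$ up to a stable signal. ∎

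## Appendix E: Proof of Theorem 4

*Sufficiency.* The Chebyshev polynomial of degree $D$ on $[g_-,g_+]$, normalized to equal $1$ at zero, is bounded by $2\gamma_*^{-D}$ on that interval. Use the periodic design of Theorem 3 with $\gamma_*$ in place of $\gamma$. For each coordinate of block $l$, replace its $D=\kappa\beta_l$ steps of size $\alpha$ by the reciprocals of the roots of this polynomial. The factor in (14) becomes $2\|S_l^\kappa\|\gamma_*^{-\kappa\beta_l}$, which is below $1$ for large $\kappa$. The kernels $H$ and $E$ of Algorithm 1 are common to all sensors.

*Necessity.* Let $\omega$ be uniform on $[0,2\pi]$, and define $g\in[g_-,g_+]$ by

$$1/g=c_1|\gamma_*+e^{\mathrm i\omega}|^2,\qquad c_1=\frac1{g_-(\gamma_*+1)^2}.$$

Jensen's formula gives $\mathbb E\log(1/g)=\log(c_1\gamma_*^2)$. For $s\in\mathbb C$, the function $e^{\mathrm i\omega}(1/g-s)$ is a quadratic in $e^{\mathrm i\omega}$ with leading coefficient $c_1\gamma_*$. Hence $\mathbb E\log|1/g-s|\ge\log(c_1\gamma_*)$, and so $\mathbb E\log|1-sg|\ge-\log\gamma_*$. Factoring a polynomial $\phi$ of degree at most $D$ and using Jensen's inequality, we get

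$$\mathbb E|\phi(g)|^a\ge\big(|\phi(0)|\gamma_*^{-D}\big)^a\qquad(a>0).\tag{22}$$

Since $E$ is common and $u$ is zero-sum, losslessness gives (11) directly. Take $\mathcal L=g\Pi$. With $f_i$ as in (18), the second moments of $Jf_i(k+\ell)$ are bounded uniformly in $k$ and $g$.

Fix $t<k$ and put $j=k-t-1$. Consider the coefficients of $w^u(t)$ in the messages and inputs, stacked over the $j+\ell$ instants $t+1,\dots,k+\ell-1$. They satisfy

$$\boldsymbol\Delta_i=\mathbf G_i+\mathbf H\mathbf u_i,\qquad\mathbf u_i=-g(\boldsymbol\Delta_i-\bar{\boldsymbol\Delta}),$$

where a bar denotes the average over sensors. The matrices $\mathbf G_i$ and $\mathbf H$ do not depend on $g$, and $\mathbf H$ is strictly block lower triangular of size $r(j+\ell)$. Thus $\mathbf u_i=-g(I+g\mathbf H)^{-1}(\mathbf G_i-\bar{\mathbf G})$.

Place the coefficients of $w^u(t)$ in $Jf_1(k+\ell),\dots,Jf_m(k+\ell)$ side by side, and multiply by a fixed right inverse of $T$. The result is an $N\times N$ matrix

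$$\Phi_t(g)=S^j-g\,\mathbf E(I+g\mathbf H)^{-1}\mathbf G,$$

with $\mathbf E$ and $\mathbf G$ independent of $g$. Since $Q>0$ and the noises are independent over time, $\sum_{t<k}\|\Phi_t(g)\|_F^2$ is bounded uniformly in $k$ and $g$.

The entries of $\Phi_t$ are polynomials of degree at most $j+\ell$. Moreover, $\det(I+g\mathbf H)=1$, so

$$\det\Phi_t(g)=\det\begin{bmatrix}I+g\mathbf H&g\mathbf G\\ \mathbf E&S^j\end{bmatrix}$$

has degree at most $r(j+\ell)$. Apply (22) to $\det\Phi_t$ with $a=2/N$. Apply it also to $c^*\Phi_tc$ with $a=2$, where $c$ is a unit eigenvector of $S$ for an eigenvalue of largest modulus. This gives

$$\mathbb E\|\Phi_t(g)\|_F^2\ge\max\Big\{\big(|\det S|^j\gamma_*^{-r(j+\ell)}\big)^{2/N},\ \rho(S)^{2j}\gamma_*^{-2(j+\ell)}\Big\}.$$

If either condition of the theorem fails, the right side is at least a positive constant independent of $t$ and $k$. Summing over $t<k$ contradicts the uniform bound. ∎
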